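\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Hb}{\overline{\mathcal{H}}}
\newcommand{\Ld}{\operatorname{Ldim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Below the square root: the optimal exponent for deterministic online learning in the unrealizable case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online learner labels points one at a time and is told each true label afterwards. If some hypothesis in its class is always right, the optimal number of mistakes is the Littlestone dimension $d$. If the best hypothesis is wrong $k$ times, a deterministic learner can be forced to make $2k$ mistakes, and the question is how many more it needs. Weighted Majority, Binomial Weights and the best bound known for general classes, $2k+O(\sqrt{kd}+d)$, all pay an excess of order $\sqrt{k}$.

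We prove that this order is wrong for every online learnable class, and we determine the correct worst-case exponent. It is governed by the Littlestone dimension $m$ of the \emph{dual} class. We give a deterministic learner, which knows neither $k$ nor the horizon, that makes at most $d$ mistakes on realizable sequences and at most
\[
2k+\widetilde O\big(k^{\alpha_m}\big),\qquad \alpha_m=\frac{2^m-1}{2^{m+1}-1}=\tfrac13,\ \tfrac37,\ \tfrac7{15},\ \dots
\]
mistakes in general. For every $m\ge1$ we exhibit a class on which every deterministic learner needs $2k+\Omega(k^{\alpha_m})$ mistakes, even if it knows $k$.

The same exponent is optimal for online discrepancy against an adaptive adversary. It also yields adversarially robust $\epsilon$-approximations of size $\widetilde O(\epsilon^{-2+2^{-m}})$, which is polynomially smaller than a random sample.
\end{abstract}

\begin{IEEEkeywords}
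Online learning, mistake bound, unrealizable case, Weighted Majority, dual Littlestone dimension, online discrepancy
\end{IEEEkeywords}

\section{Introduction}

\subsection{Online Learning}

In online classification a learner meets the points of a domain $\cX$ in an order chosen by an adversary. It commits to a label for each point before seeing the true one (Algorithm~\ref{alg:protocol}). Its mistakes are compared with those of the best function in a class $\cH\subseteq\{-1,+1\}^{\cX}$.

\begin{algorithm}[h]
\caption{The prediction protocol}\label{alg:protocol}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE the adversary shows $x_t\in\cX$
\STATE the learner announces $\hat y_t\in\{-1,+1\}$
\STATE the adversary reveals $y_t\in\{-1,+1\}$; the round is a mistake if $\hat y_t\ne y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Sharma and Murthy \cite{SM} asked for one learner that keeps the optimal mistake bound when the sequence is realizable and loses as little as possible when it is not. If the learner may toss coins and only expected mistakes are counted, the answer is known up to constant factors in the regret \cite{ABDMNY,FHMM}. For a guarantee on the number of mistakes itself, which amounts to asking for a deterministic learner, the leading term is $2k$. The growth of the next term has not been determined. This paper finds its exponent (Theorems~\ref{thm:main} and~\ref{thm:lower}).

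\subsubsection*{\textbf{Applications}}
The same question appears in three forms.
\begin{enumerate}[(i)]
\item \textbf{Prediction in the open.} If the true label may depend on the announced prediction, randomization does not help, and the deterministic mistake bound is the relevant one.
\item \textbf{Online balancing.} Items arrive one by one and are assigned irrevocably to two groups. Every category in a given family should be split evenly, although later items may depend on earlier assignments.
\item \textbf{Robust sampling.} A small sample of a stream should reproduce the frequency of every category, although the stream may react to what has been sampled.
\end{enumerate}

\subsection{Basic Settings and Terminologies}

\begin{enumerate}[(i)]
\item \textbf{Hypothesis class.} The sets $\cX$ and $\cH$ are nonempty and may be infinite. For $V\subseteq\cH$ we write $V_{x,y}=\{h\in V:h(x)=y\}$.

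\item \textbf{Realizable and unrealizable cases.} For a finite input sequence, $k$ is the least number of errors made on it by a member of $\cH$. The sequence is realizable if $k=0$. If two hypotheses differ at a point, the adversary can repeat that point $2k+1$ times and contradict every prediction, while one of the two errs at most $k$ times. We therefore study the \emph{excess}, that is, the number of mistakes minus $2k$.

\item \textbf{Littlestone dimension.} Consider a complete binary tree whose internal nodes carry points and whose two edges below each node carry $-1$ and $+1$. It is shattered by $V$ if each branch agrees with some member of $V$. The largest depth of a shattered tree is $\Ld(V)$, and $\Ld(\emptyset)=-1$. This number is the optimal deterministic mistake bound in the realizable case \cite{L88}. We put $d=\Ld(\cH)$ and assume $d<\infty$.

\item \textbf{The SOA predictor.} Let $g_V(x)$ be the label $y$ that maximizes $\Ld(V_{x,y})$, with ties going to $+1$. If $V\neq\emptyset$, the two parts cannot both have dimension $\Ld(V)$, so
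\begin{equation}\label{eq:soa}
\Ld\big(V_{x,-g_V(x)}\big)\le\Ld(V)-1 .
\end{equation}
The Standard Optimal Algorithm (SOA) predicts with $g_V$, where $V$ is the set of hypotheses that have not yet erred.

\item \textbf{Dual dimension.} Each point $x$ defines a function $h\mapsto h(x)$ on $\cH$. These functions form the dual class $\cH^*$. Its dimension is finite exactly when $d$ is, and $\Ld(\cH^*)\le 2^{2^{O(d)}}$ \cite{Bha}; see also \cite{HL}. Throughout, $m\ge1$ is an integer with $\Ld(\cH^*)\le m$, and
\[
\alpha=\alpha_m=\frac{2^m-1}{2^{m+1}-1}=\frac12-\frac1{2^{m+2}-2}.
\]

\item \textbf{The signing game.} In round $t$ the adversary shows $x_t$, and a \emph{signer} replies with $s_t\in\{-1,+1\}$. The adversary sees each reply before choosing the next point. The \emph{score} of $h$ after $t$ rounds is $\sum_{r\le t}s_rh(x_r)$. The signer wants every score to be small.
\end{enumerate}

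\section{Existing methodologies}

\subsection{Realizable case}

Halving makes at most $\log_2|\cH|$ mistakes and SOA makes at most $d$ \cite{L88}. The hybrid learners of \cite{SM} run a realizable-case algorithm until no consistent hypothesis is left, and then pass to randomized Weighted Majority. We keep this first phase and replace the second.

\subsection{Unrealizable case}

For randomized learners, Ben-David, P\'al and Shalev-Shwartz \cite{BPS} found the optimal regret over $T$ rounds up to a logarithm. Alon et al.\ \cite{ABDMNY} showed that it is $\Theta(\sqrt{dT})$, and this was recently extended to arbitrary label sets \cite{AB}. Filmus, Hanneke, Mehalel and Moran \cite{FHMM} refined it to $\Theta(\sqrt{kd}+d)$. So a square root is necessary for randomized learners on every class with at least two members.

For deterministic learners and finite classes, tuned Weighted Majority \cite{LW} and Binomial Weights \cite{CFHW} have excess $O(\sqrt{k\ln|\cH|}+\ln|\cH|)$. Auer and Long \cite{AL} treated general classes. The best bound we know of is that of \cite{FHMM}: the optimal excess lies between $\Omega(d)$ and $O(\sqrt{kd}+d)$. These bounds do not decide whether the square root is needed.

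\subsection{Balancing games and discrepancy}

Signing games go back to Spencer \cite{Spe} and B\'ar\'any \cite{Bar}. With real vectors the square root is unavoidable already in the plane: the adversary shows a unit vector orthogonal to the current sum, whose length after $T$ rounds is then $\sqrt T$. With finitely many vectors, alternating the sign of each one keeps the sum bounded. For a finite class this gives an excess that does not depend on $k$, but may be exponential in $|\cH|$. For set systems in which every point lies in two sets, an adversary can force imbalance of order $T^{1/3}$ \cite{AANRSW}.

For Littlestone classes, Alon et al.\ \cite{ABDMNY} proved online discrepancy $O(\sqrt{dT})$ and robust sample size $O(d/\epsilon^2)$. The latter is optimal for samplers that ignore the content of the stream. When all points are known in advance, Matou\v{s}ek, Welzl and Wernisch \cite{MWW} showed that classes of finite VC dimension beat both rates by a polynomial factor. Corollaries~\ref{cor:disc} and~\ref{cor:sample} are online counterparts of their theorem.

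\section{Proposed methodologies and Theoretical results}

\subsection{Problem Statement and Objectives}

We have three objectives.
\begin{enumerate}[(i)]
\item Find a deterministic learner with excess polynomially smaller than $\sqrt k$, with no dependence on $|\cH|$.
\item Keep the optimal bound $d$ on realizable sequences, without knowing $k$ or the horizon.
\item Show that the exponent cannot be improved.
\end{enumerate}

\subsection{Approach}

A signer gives a learner. Predict the opposite of the signer's reply, and advance the signer only after a mistake. After $M$ mistakes, a hypothesis with $k$ errors has score at least $M-2k$. A bound on the scores is therefore a bound on the excess.

In these terms Weighted Majority keeps a distribution $\mu$ on hypotheses, chosen by entropy regularization, and signs against the vote $\mathbb E_{h\sim\mu}h(x)$. Its potential can rise only when the vote is nearly tied. We add curvature to the regularizer just where such ties occur. A rounded absolute value of the vote on $x$ supplies this curvature for one point, but there are too many points to give each its own term.

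The dual class solves this problem. Run SOA on $\cH^*$ and let it guess its own mistakes from random draws of $\mu$. This produces $m+1$ generations of \emph{centres}. Generation $j$ behaves like $p^{1-2^j}$ balls of radius $p^{2^j}$, and together the balls cover every point. The radii in each generation add up to only $p$, so curving the regularizer across all these balls is cheap. The centres are sampled from $\mu$ itself, which makes the added term nonconvex. The entropy term is strong enough to restore convexity.

Several ingredients are borrowed. The potential is that of follow-the-regularized-leader \cite{SS}. Experts that branch at the mistakes of SOA come from \cite{BPS}. Lemma~\ref{lem:tame} uses the certificate argument of query learning \cite{HPRW,CF}, and is close to the irreducible classes of \cite{GGKM}. Guessing the mistakes of SOA at random is related to \cite{BLM} and to the fractional covers of \cite{ABDMNY}. As far as we know, the regularizer, its analysis and the matching lower bound are new.

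\subsection{Proposed Methodologies}

\subsubsection*{\textbf{(i) Experts}}

Put $K=2^{m+1}$. Let $\Hb\supseteq\cH$ be the set of functions $g:\cX\to\{-1,+1\}$ that agree, on each set of at most $K$ points, with some member of $\cH$. Call a nonempty $V\subseteq\cH$ \emph{tame} if $g_V\in\Hb$.

\begin{lemma}\label{lem:tame}
The dual of $\Hb$ has Littlestone dimension at most $m$. Every nonempty $V\subseteq\cH$ is a union of at most $K^{\Ld(V)}$ tame subclasses.
\end{lemma}

\begin{proof}
Suppose the dual of $\Hb$ shatters a tree of depth $m+1$. Its nodes carry members of $\Hb$, and its $K$ branches are witnessed by $K$ points. Replace each node by a member of $\cH$ that agrees with it on those points. The new tree is shattered by $\cH^*$, a contradiction.

For the second claim, use induction on $\Ld(V)$. If $\Ld(V)=0$, then $V=\{h\}$ and $g_V=h$, so $V$ is tame. If $V$ is not tame, there is a set $A$ of at most $K$ points on which no member of $\cH$ agrees with $g_V$. Then $V=\bigcup_{x\in A}V_{x,-g_V(x)}$. By \eqref{eq:soa}, the induction hypothesis applies to each nonempty part.
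\end{proof}

Fix such a cover $\cC(V)$ for every nonempty $V$, and let $\cC(\emptyset)=\emptyset$.

\subsubsection*{\textbf{(ii) Centres}}

Regard subsets of $\cX$ as classes of functions on $\Hb$. For each finite tuple $\tau$ of members of $\Hb$, define a set $\cX_\tau\subseteq\cX$ and a \emph{centre} $v_\tau:\Hb\to\{-1,+1\}$ as follows. For the empty tuple, $\cX_\tau=\cX$. The centre $v_\tau$ is the SOA predictor of the class $\cX_\tau$, and
\[
\cX_{(\tau,g)}=\{x\in\cX_\tau: g(x)\ne v_\tau(g)\}.
\]
By \eqref{eq:soa} and Lemma~\ref{lem:tame}, $\cX_\tau$ is empty for tuples of length $m+1$.

Fix $p\in(0,1]$ and put
\[
\rho_j=p^{2^j}\quad(0\le j\le m),\qquad w=\rho_m,\qquad \Delta=p/w\ge1 .
\]
For a finitely supported distribution $\mu$ on $\Hb$, let $r_\mu(x,\tau)=\mu\{g:g(x)\ne v_\tau(g)\}$. A tuple $\tau$ of length $j$ is \emph{close} to $x$ if $r_\mu(x,\tau)\le\rho_j$.

\begin{lemma}\label{lem:cover}
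For every such $\mu$ and every $x\in\cX$,
\[
\sum_{j=0}^m\frac{p}{\rho_j}\Pr_{\tau\sim\mu^j}[\tau\text{ is close to }x]\ge1 .
\]
\end{lemma}

\begin{proof}
For $\tau\sim\mu^j$, let $a_j$ be the probability that $x\in\cX_\tau$. Let $b_j$ be the probability that $x\in\cX_\tau$ and $\tau$ is close to $x$. Then $a_0=1$, and for $j<m$,
\[
a_{j+1}=\mathbb E_{\tau\sim\mu^j}\big[\mathbf 1[x\in\cX_\tau]\,r_\mu(x,\tau)\big]\ge\rho_j(a_j-b_j).
\]
If $\tau$ has length $m$ and $x\in\cX_\tau$, then $r_\mu(x,\tau)=0$, because every $\cX_{(\tau,g)}$ is empty. Hence $b_m=a_m$.

Put $N_j=p/\rho_j$. Then $N_0=1$ and $N_{j+1}\rho_j=N_j$, so $N_jb_j\ge N_ja_j-N_{j+1}a_{j+1}$ for $j<m$. Adding these inequalities and $N_mb_m=N_ma_m$ gives $\sum_jN_jb_j\ge1$.
\end{proof}

\subsubsection*{\textbf{(iii) The signer}}

The signer keeps a finite pool of experts. Expert $i$ has a tame class $V_i$, the function $g_i=g_{V_i}\in\Hb$, a weight $\pi_i>0$ and a score $S_i$. Only the score changes during its life. Write $u_x=(g_i(x))_i$. For a tuple $\tau$ of experts, $v_\tau$ denotes the vector $(v_\tau(g_i))_i$, where the centre is that of the corresponding tuple of functions.

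For a distribution $\mu$ on the pool, define
\begin{align*}
G(\mu)&=\sum_{j=0}^m\ \mathbb E_{\tau\sim\mu^j}\sqrt{\rho_j^2+\ip{\mu}{v_\tau}^2}, &
E(\mu)&=\sum_i\mu_i\ln\frac{\mu_i}{\pi_i},\\
R(\mu)&=64\Delta\,G(\mu)+\lambda E(\mu), &
\lambda&=192m^3\Delta .
\end{align*}
Experts of mass zero affect none of these quantities, and $0\le G\le2(m+1)$. The potential of the pool is
\[
\Phi=\max_\mu\big(\ip{\mu}{S}-R(\mu)\big).
\]
Finally, put
\begin{equation}\label{eq:L}
L(T)=192m^3\big(d\ln T+d(d+1)\ln K+23\big).
\end{equation}

\begin{algorithm}[h]
\caption{Balance$(T)$}\label{alg:balance}
\begin{algorithmic}
\STATE \textbf{Input:} the class $\cH$ and a number of rounds $T$
\STATE \textbf{Initialize:} $p=\min\{1,(L(T)/T)^{1/(2^{m+1}-1)}\}$ and $\theta=1/(K^dT)$
\STATE \textbf{Initialize:} one expert of weight $1$ and score $0$ for each class in $\cC(\cH)$
\FOR{$t=1,\dots,T$}
\STATE receive $x_t$, and let $\mu$ attain the maximum in $\Phi$
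\STATE reply $s_t=-1$ if $\ip{\mu}{u_{x_t}}\ge0$, and $s_t=+1$ otherwise
\STATE \textbf{Score step:} add $s_tg_i(x_t)$ to every $S_i$
\STATE \textbf{Branching step:} for each existing expert $i$ and each $V\in\cC\big((V_i)_{x_t,-g_i(x_t)}\big)$, add a child of $i$ with class $V$, weight $\theta\pi_i$ and score $S_i-2s_tg_i(x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection*{Analysis of Balance}

The central fact is that $R$ is convex, and is sharply curved wherever the vote on some point is nearly tied. Its proof is in Appendix~\ref{app:curv}.

\begin{lemma}\label{lem:curv}
Let $\mu$ have full support on the pool and let $\sum_i\delta_i=0$. Let $R''$ be the second derivative of $z\mapsto R(\mu+z\delta)$ at $z=0$. Then $R''\ge0$. Moreover, for every $x\in\cX$ with $|\ip{\mu}{u_x}|\le w$,
\[
R''\ge\ip{\delta}{u_x}^2/w .
\]
\end{lemma}

\begin{lemma}\label{lem:score}
A score step increases $\Phi$ by at most $w$.
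\end{lemma}

\begin{proof}
Let $S$ be the scores before the step, $\mu$ the maximizer used, and $\nu$ any distribution on the pool. For $z\in[0,1]$ put
\[
\mu_z=(1-z)\mu+z\nu,\qquad F(z)=R(\mu_z)-\ip{\mu_z}{S},\qquad P(z)=s_t\ip{\mu_z}{u_{x_t}} .
\]
The old potential is $-F(0)$, and the new objective at $\nu$ is $P(1)-F(1)$. So we must show that $F(1)-F(0)\ge P(1)-w$.

Discard the experts on which both $\mu$ and $\nu$ vanish. Lemma~\ref{lem:curv} then applies at $\mu_z$ for $0<z<1$, so the continuous function $F$ is convex. It is smallest at $0$, hence nondecreasing. This settles the case $P(1)\le w$.

Suppose $P(1)>w$. By the choice of $s_t$ we have $P(0)\le0$. Let $\beta>0$ be the slope of $P$, and take $0\le z_0<z_1<1$ with $P(z_0)=0$ and $P(z_1)=w$. The interval $(z_0,z_1)$ has length $w/\beta$, and $F''\ge\beta^2/w$ on it by Lemma~\ref{lem:curv}. Therefore $F'(z_1)\ge\beta$, and
\[
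F(1)-F(0)\ge F(1)-F(z_1)\ge\beta(1-z_1)=P(1)-w .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:branch}
A branching step increases $\Phi$ by at most $21\lambda/T$.
\end{lemma}

\begin{proof}
Let $\nu$ be a distribution on the enlarged pool, with total mass $b$ on the new children. Obtain $\mu$ by moving the mass of each new child to its parent. Then $\|\nu-\mu\|_1=2b$.

By \eqref{eq:lip} in Appendix~\ref{app:curv}, $G(\nu)\ge G(\mu)-8m^2b$. A child's score exceeds its parent's by at most $2$. Since $512m^2\Delta+2\le3\lambda$,
\begin{equation}\label{eq:b1}
\ip{\nu}{S}-64\Delta G(\nu)\le\ip{\mu}{S}-64\Delta G(\mu)+3\lambda b .
\end{equation}

Let $\tilde\pi_i=e^3\pi_i$ for the new children and $\tilde\pi_i=\pi_i$ for the other experts. An expert has at most $K^d$ new children. So expert $i$ and its new children have total $\tilde\pi$-weight at most $\pi_i(1+e^3/T)$. The log-sum inequality, applied to each of these families, gives
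\begin{equation}\label{eq:b2}
E(\nu)=3b+\sum_i\nu_i\ln\frac{\nu_i}{\tilde\pi_i}\ge3b+E(\mu)-\ln(1+e^3/T).
\end{equation}
By \eqref{eq:b1} and \eqref{eq:b2}, the objective at $\nu$ exceeds the objective at $\mu$ by at most $\lambda e^3/T\le21\lambda/T$.
\end{proof}

\begin{theorem}\label{thm:sign}
In a run of Balance$(T)$, every $h\in\cH$ has score at most $2T^\alpha L(T)^{1-\alpha}$ at every time $t\le T$.

Let Balance$(\infty)$ run Balance$(1)$, Balance$(2)$, Balance$(4),\dots$ one after another. Then for all $t\ge1$ and $h\in\cH$,
\begin{equation}\label{eq:any}
\sum_{r\le t}s_rh(x_r)\le10\,t^\alpha L(t)^{1-\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $h$. We claim that at all times some expert $i$ has $h\in V_i$, has the same score as $h$, and has $\pi_i\ge\theta^{\,d-\Ld(V_i)}$. This holds at the start. If $g_i(x_t)=h(x_t)$, the same expert works after round $t$. Otherwise one of its new children has a class containing $h$. That child has the score of $h$, and its class has smaller dimension by \eqref{eq:soa}. This proves the claim.

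Evaluate the objective at the point mass on this expert. Since $64\Delta\cdot2(m+1)\le2\lambda$,
\[
S_i\le\Phi+\lambda\big(d\ln(K^dT)+2\big).
\]
The initial pool has at most $K^d$ experts, so initially $\Phi\le\lambda d\ln K$. By Lemmas~\ref{lem:score} and~\ref{lem:branch}, $\Phi$ grows by at most $Tw+21\lambda$ over the run. Hence the score of $h$ is at most
\[
Tw+\Delta L(T)=Tp^{2^m}+L(T)\,p^{1-2^m}.
\]
If $T\ge L(T)$, both terms equal $T^\alpha L(T)^{1-\alpha}$. If $T<L(T)$, the score is at most $T\le T^\alpha L(T)^{1-\alpha}$.

For \eqref{eq:any}, add these bounds over the runs begun by time $t$. Their lengths are distinct powers of two, none larger than $t$. Since $\alpha\ge1/3$, we have $2/(1-2^{-\alpha})\le10$.
\end{proof}

For a finite class one may instead take $\cH$ itself as the pool, with unit weights and no branching. The same proof then works with $192m^3(\ln|\cH|+2)$ in place of $L(T)$.

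\subsubsection*{\textbf{(iv) Balance with SOA}}

The learner is Algorithm~\ref{alg:learner}.

\begin{algorithm}[h]
\caption{Balance\_SOA}\label{alg:learner}
\begin{algorithmic}
\STATE \textbf{Input:} the class $\cH$
\STATE \textbf{Initialize:} $V=\cH$ and a fresh copy of Balance$(\infty)$
\FOR{$t=1,2,\dots$}
\STATE receive $x_t$
\IF{$V\ne\emptyset$}
\STATE predict $g_V(x_t)$, receive $y_t$, and replace $V$ by $V_{x_t,y_t}$
\ELSE
\STATE let $s$ be the reply that Balance$(\infty)$ would give to $x_t$
\STATE predict $-s$ and receive $y_t$
\STATE if $y_t=s$, let Balance$(\infty)$ play this round; otherwise leave it unchanged
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection*{Analysis of Balance\_SOA}

\begin{theorem}\label{thm:main}
Let $\Ld(\cH)=d$ and $\Ld(\cH^*)\le m$, with $m\ge1$. Algorithm~\ref{alg:learner} is deterministic and has the following guarantees on every finite input sequence.
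\begin{enumerate}[(a)]
\item If the sequence is realizable, it makes at most $d$ mistakes.
\item If the best hypothesis makes $k\ge1$ errors, it makes at most
\[
2k+20\,k^{\alpha_m}L(4k)^{1-\alpha_m}+O\big(m^4(d+1)^2\big)
\]
mistakes, where $L$ is given by \eqref{eq:L} and the implied constant is absolute.
\end{enumerate}
In particular, for a fixed class the excess is $O\big(k^{\alpha_m}(\ln k)^{1-\alpha_m}\big)$ as $k\to\infty$.
\end{theorem}

\begin{proof}
\emph{Case 1: the sequence is realizable.} The set $V$ never becomes empty. By \eqref{eq:soa}, each mistake lowers its dimension.

\emph{Case 2: the sequence is not realizable.} For the same reason, at most $d+1$ mistakes occur up to the round in which $V$ becomes empty. Let $M$ be the number of later mistakes, and assume $M\ge1$. These are exactly the rounds played by the signer, and in each of them its reply is the true label. A best hypothesis errs in at most $k$ of them, so its score is at least $M-2k$. By \eqref{eq:any},
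\begin{equation}\label{eq:M}
M\le2k+10M^\alpha L(M)^{1-\alpha}.
\end{equation}
Suppose $M\ge400L(M)$. Since $1-\alpha\ge1/2$, the last term of \eqref{eq:M} is at most $M/2$, so $M\le4k$. Substituting this into \eqref{eq:M} gives $M\le2k+20k^\alpha L(4k)^{1-\alpha}$.

Otherwise $M<400L(M)=A\ln M+A'$, with $A=O(m^3d)$ and $A'=O(m^4(d+1)^2)$. This implies $M=O(A\ln(A+2)+A')=O(m^4(d+1)^2)$.
\end{proof}

\subsubsection*{\textbf{(v) Balancing and sampling}}

Let $\mathcal F$ consist of the constant $1$ and the indicators $\mathbf 1[h(x)=+1]$ for $h\in\cH$.

\begin{corollary}\label{cor:disc}
There are a constant $C=C(\cH,m)$ and a deterministic signer such that, against every adaptive adversary, for all $t\ge1$ and $f\in\mathcal F$,
\[
\Big|\sum_{r\le t}s_rf(x_r)\Big|\le D(t):=C\,t^{\alpha_m}\big(\ln(t+1)\big)^{1-\alpha_m}.
\]
\end{corollary}

\begin{proof}
Add to $\cH$ the negations of its members and the two constant functions. The dual dimension is unchanged: a constant cannot label a node of a shattered tree, and negating a node only swaps its subtrees. So the enlarged class also has finite Littlestone dimension. Apply \eqref{eq:any} to it, and use $\mathbf 1[h=+1]=(1+h)/2$.
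\end{proof}

If $\Ld(\cH)=\infty$, the adversary can follow the signs down a shattered tree and give some $h$ the score $T$. Some $f\in\mathcal F$ then has imbalance at least $T/3$. Thus the online discrepancy of $\mathcal F$ is either linear in $T$ or polynomially smaller than $\sqrt T$.

\begin{corollary}\label{cor:sample}
Given $\epsilon\in(0,1]$ and the length of a stream, a deterministic sampler can accept or reject each item on arrival so that the following holds against every adaptive adversary. It accepts $O\big(\epsilon^{-2+2^{-m}}\ln(2/\epsilon)\big)$ items, and the average of each $f\in\mathcal F$ over the sample is within $\epsilon$ of its average over the stream. The implied constant depends only on $\cH$ and $m$.
\end{corollary}

The proof is the usual repeated halving \cite{MWW} and is given in Appendix~\ref{app:sample}.

\subsection*{\textbf{Contributions}}

Table~\ref{tab} compares the bounds. The entries for this paper treat $d$ and $m$ as fixed. The lower bounds are worst cases over classes of dual dimension $m$, and are proved in the next section.

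\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Quantity & Earlier upper bound & New upper bound & New lower bound\\
\hline
Deterministic mistakes & $2k+O(\sqrt{kd}+d)$ \cite{FHMM} & $2k+\widetilde O(k^{\alpha_m})$ & $2k+\Omega(k^{\alpha_m})$\\
Online discrepancy & $O(\sqrt{dT})$ \cite{ABDMNY} & $\widetilde O(T^{\alpha_m})$ & $\Omega(T^{\alpha_m})$\\
Robust sample size & $O(d/\epsilon^2)$ \cite{ABDMNY} & $\widetilde O(\epsilon^{-2+2^{-m}})$ & not studied\\
\hline
\end{tabular}
\caption{Existing and proposed bounds.}\label{tab}
\end{table}

\section{Lower bound}

In place of simulations we give an explicit class and an explicit adversary that defeat every deterministic learner.

\subsection{Construction of the hypothesis class and the input sequence}

\begin{enumerate}[(i)]
\item \textbf{The class $\cH_m$.} Let $\mathbb N=\{0,1,\dots\}$ and $\cX=\mathbb N^m\cup\{*\}$. For $1\le j\le m$ and $a\in\mathbb N$, let $h_{j,a}(x)=+1$ if $x\neq *$ and the $j$th coordinate of $x$ is $a$, and let $h_{j,a}(x)=-1$ otherwise. For $y,y'\in\{-1,+1\}$, let $c_{y,y'}$ equal $y$ on $\mathbb N^m$ and $y'$ at $*$. The class $\cH_m$ consists of all these functions.

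\item \textbf{Its dimensions.} Consider a learner for the dual class that predicts $y$ on $c_{y,y'}$, and predicts $-1$ on $h_{j,a}$ until it knows the $j$th coordinate. If the target is $*$, its first mistake identifies the target. Otherwise each mistake reveals a new coordinate. So $\Ld(\cH_m^*)\le m$. Equality holds because $h_{1,0},\dots,h_{m,0}$ take all $2^m$ sign patterns.

At each point at most $m+2$ hypotheses are positive. Predicting $-1$ until the first mistake and then running Halving shows that $\Ld(\cH_m)\le1+\log_2(m+2)$.

\item \textbf{Encoding integers.} Let $b\ge2$ be even, and put
\[
b_j=b^{2^{j-1}},\qquad B=\prod_{j=1}^mb_j=b^{2^m-1},\qquad q_j=\prod_{l>j}b_l=b^{2^m-2^j}.
\]
Each integer $0\le z<B$ has a unique expansion $z=\sum_ja_jq_j$ with $0\le a_j<b_j$. Let $x(z)=(a_1,\dots,a_m)$. Then
\begin{equation}\label{eq:code}
z=\sum_{j=1}^m\sum_{a<b_j}a\,q_j\,\frac{1+h_{j,a}(x(z))}{2}.
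\end{equation}
Since $q_jb_j^2=bB$, the coefficients $aq_j$ add up to at most $mbB/2$.

\item \textbf{The input sequence.} Let $n_t=s_1+\dots+s_t$ and $n_0=0$. The adversary shows $x_t=x(B/2-n_{t-1})$ until $|n_t|$ first reaches $B/2$. From then on it shows $*$.
\end{enumerate}

\subsection{Analysis of the construction}

\begin{lemma}\label{lem:adv}
If $T\ge mbB^2$, then for any replies $s_1,\dots,s_T$ some $h\in\cH_m$ has score at least $B/2$ after round $T$.
\end{lemma}

\begin{proof}
Suppose $|n_t|$ reaches $B/2$ at some time $t\le T$, and take the first such time. Let $y$ be the sign of $n_t$, and let $y'$ be the sign of the sum of the later replies, chosen arbitrarily if this sum is zero. Then $c_{y,y'}$ has score at least $B/2$.

Otherwise $|n_t|<B/2$ throughout. Put $z_t=B/2-n_{t-1}$. From $n_t^2=n_{t-1}^2+2s_tn_{t-1}+1$ we obtain
\[
\sum_{t\le T}s_tz_t=\frac{Bn_T}{2}+\frac{T-n_T^2}{2}>\frac{T-B^2}{2}.
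\]
If every $h_{j,a}$ had score below $B/2$, then by \eqref{eq:code} the left side would be at most $(mbB/2)(B/2)$. This would give $T<B^2(1+mb/2)\le mbB^2$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $m\ge1$. For every deterministic learner, even one that is given $k$, there is a sequence on which some member of $\cH_m$ makes at most $k$ errors and the learner makes at least
\[
2k+\big(\tfrac12-o(1)\big)(2k/m)^{\alpha_m}
\]
mistakes, as $k\to\infty$. The online discrepancy of the corresponding family $\mathcal F$ is $\Omega(T^{\alpha_m})$.
\end{theorem}

\begin{proof}
Let $b$ be the largest even integer with $mbB^2=mb^{2^{m+1}-1}\le2k$. Then $B=(1-o(1))(2k/m)^{\alpha_m}$. Run the adversary for $T=2k+B/2$ rounds with $y_t=s_t=-\hat y_t$. Every round is a mistake. By Lemma~\ref{lem:adv}, some hypothesis makes at most $(T-B/2)/2=k$ errors.

For discrepancy, choose $b$ in the same way with $T$ in place of $2k$. Since $h=2\cdot\mathbf 1[h=+1]-1$, a score of at least $B/2$ forces imbalance at least $B/6$ for some $f\in\mathcal F$.
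\end{proof}

\subsubsection*{Observations}

For a given $k$ the adversary uses only $4+\sum_jb_j$ hypotheses. So the lower bound also holds for finite classes of size polynomial in $k$.

With $b=2$ and $k=m4^{2^m-1}$, the excess is at least $\frac12\sqrt{k/m}$. The gain over the square root can therefore appear only when $k$ is very large in terms of $m$. This is a property of the problem and not of our learner.

With $m=2^{d-1}-2$ and $d\ge3$, the class has Littlestone dimension at most $d$ and its exponent is $1/2-1/(2^{2^{d-1}}-2)$. So in terms of $d$ alone, the saving in the exponent is positive but at best doubly exponentially small.

\section{Conclusion and Future work}

For every online learnable class, one deterministic learner is optimal on realizable sequences and has excess polynomially smaller than $\sqrt k$ on all others. Among classes of dual Littlestone dimension $m$, the optimal exponent is exactly $(2^m-1)/(2^{m+1}-1)$, whether or not $k$ is known. Deterministic learning thus differs from randomized learning, where the exponent is always $1/2$.

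Three things remain open. Our upper and lower bounds differ by a factor $(\ln k)^{1-\alpha_m}$. As a function of $d$ alone, we locate the worst-case saving only between $2^{-2^{2^{O(d)}}}$ and $2^{-2^{\Omega(d)}}$. Finally, like SOA, our learner evaluates Littlestone dimensions, and we make no claim about its running time.

\appendices

\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

Primes on functions of $\mu$ denote derivatives along $\mu+z\delta$ at $z=0$. Put $\chi=\sum_i\delta_i^2/\mu_i$. Then $E''=\chi$, and $\|\delta\|_1^2\le\chi$ by the Cauchy--Schwarz inequality.

Let $\psi_j(a)=\sqrt{\rho_j^2+a^2}$. For $|a|\le1$ we have $0\le\psi_j\le2$, $|\psi_j'|\le1$ and $\psi_j''(a)=\rho_j^2(\rho_j^2+a^2)^{-3/2}>0$. In particular,
\begin{equation}\label{eq:psi}
\psi_j''(a)\ge\frac1{32\rho_j}\qquad\text{for }|a|\le3\rho_j .
\end{equation}

\emph{The effect of sampling from $\mu$.} Write $G=\sum_jG_j$ with $G_j=\sum_\tau Q_\tau f_\tau$. Here $\tau$ runs over the $j$-tuples of experts, $Q_\tau=\prod_{l=1}^j\mu_{\tau_l}$, and $f_\tau=\psi_j(\ip{\mu}{v_\tau})$. The vectors $v_\tau$ do not depend on $\mu$. The product and chain rules give
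\[
\sum_\tau Q_\tau=1,\qquad\sum_\tau|Q_\tau'|\le j\|\delta\|_1,\qquad\sum_\tau|Q_\tau''|\le j(j-1)\|\delta\|_1^2,\qquad|f_\tau'|\le\|\delta\|_1 .
\]
These estimates hold on the whole simplex. They give $|G_j'|\le(2j+1)\|\delta\|_1$. Since $\sum_{j\le m}(2j+1)=(m+1)^2\le4m^2$, all distributions $\mu,\nu$ on the pool satisfy
\begin{equation}\label{eq:lip}
|G(\nu)-G(\mu)|\le4m^2\|\nu-\mu\|_1 .
\end{equation}
They also give
\[
\Big|\sum_\tau\big(Q_\tau''f_\tau+2Q_\tau'f_\tau'\big)\Big|\le\big(2j(j-1)+2j\big)\|\delta\|_1^2\le2j^2\chi .
\]
Summing over $j$,
\begin{equation}\label{eq:G}
G''\ge W-2m^3\chi,\qquad\text{where}\quad W=\sum_{j=0}^m\mathbb E_{\tau\sim\mu^j}\Big[\psi_j''\big(\ip{\mu}{v_\tau}\big)\ip{\delta}{v_\tau}^2\Big]\ge0 .
\end{equation}
Since $R=64\Delta(G+3m^3E)$, it follows that
\begin{equation}\label{eq:R}
R''\ge64\Delta\,(W+\chi)\ge0 .
\end{equation}

\emph{Curvature at a near tie.} Suppose $|\ip{\mu}{u_x}|\le w$. View $\mu$ as a distribution on $\Hb$ through $i\mapsto g_i$, and let $\tau$ be a $j$-tuple that is close to $x$. Then
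\[
|\ip{\mu}{v_\tau}|\le w+2\rho_j\le3\rho_j,
\]
so \eqref{eq:psi} applies to it. By the Cauchy--Schwarz inequality,
\[
\ip{\delta}{u_x-v_\tau}^2\le\chi\sum_i\mu_i\big(g_i(x)-v_\tau(g_i)\big)^2=4\chi\,r_\mu(x,\tau)\le4p\chi .
\]
Using $(a+a')^2\le2a^2+2a'^2$, we obtain
\[
\ip{\delta}{v_\tau}^2\ge\kappa:=\max\Big\{0,\ \tfrac12\ip{\delta}{u_x}^2-4p\chi\Big\}.
\]
Keep only the close tuples in \eqref{eq:G} and apply Lemma~\ref{lem:cover}:
\[
W\ge\frac{\kappa}{32p}\sum_{j=0}^m\frac p{\rho_j}\Pr_{\tau\sim\mu^j}[\tau\text{ is close to }x]\ge\frac{\kappa}{32p}\ge\frac{\ip{\delta}{u_x}^2}{64p}-\frac\chi8 .
\]
With \eqref{eq:R} and $\Delta/p=1/w$, this gives $R''\ge\ip{\delta}{u_x}^2/w$. \qed

\section{Proof of Corollary~\ref{cor:sample}}\label{app:sample}

For $t\ge3$, doubling $t$ multiplies $D(t)/t$ by at most $(3/4)^{1/2}$. Also $1/(1-\alpha)=2-2^{-m}$. Hence there is an integer $q\ge3$ with $q=O\big(\epsilon^{-2+2^{-m}}\ln(2/\epsilon)\big)$ such that
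\begin{equation}\label{eq:geo}
\sum_{l\ge0}\frac{D(2^lt)}{2^lt}\le\frac\epsilon6\qquad\text{for all real }t\ge q .
\end{equation}

Let $n$ be the length of the stream. If $n<2q$, accept every item. Otherwise choose $J$ with $q\le n/2^J<2q$. Let $Z_0$ be the stream. For $0\le l<J$, feed $Z_l$ to its own copy of the signer of Corollary~\ref{cor:disc}, and let $Z_{l+1}$ consist of the items that receive the sign $+1$. The sample is $Z_J$, and membership in it is decided on arrival.

Write $f(Z)$ for the sum of $f$ over $Z$. Then $|2f(Z_{l+1})-f(Z_l)|\le D(|Z_l|)$ for every $f\in\mathcal F$. We show by induction on $l\le J$ that
\begin{equation}\label{eq:ind}
|2^lf(Z_l)-f(Z_0)|\le\epsilon n/3\qquad\text{for all }f\in\mathcal F .
\end{equation}
This is trivial for $l=0$. If it holds below $l$, then taking $f=1$ gives $|Z_i|\le t_i:=2n/2^i$ for all $i<l$. By \eqref{eq:geo}, the left side of \eqref{eq:ind} is then at most
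\[
\sum_{i<l}2^iD(t_i)=2n\sum_{i<l}\frac{D(t_i)}{t_i}\le\frac{\epsilon n}{3}.
\]
Finally, apply \eqref{eq:ind} with $l=J$ to $f$ and to the constant $1$. This gives $0<|Z_J|\le4q$ and
\[
\Big|\frac{f(Z_J)}{|Z_J|}-\frac{f(Z_0)}n\Big|\le\frac{2\epsilon/3}{1-\epsilon/3}\le\epsilon ,
\]
as required. \qed

\end{document}
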